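\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cp}{\operatorname{cap}_p}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}^1}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Sharp asymptotics for the optimal $p$-compliance problem\\ with many connected components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bulanyi showed that the optimal $p$-compliance problem has infimum zero, and hence no solution, once connectedness is dropped. We allow at most $n$ components and find the leading term of the infimum as $n\to+\infty$, for the penalized and the constrained problem, in every dimension $N\ge2$ and for every $p>N-1$. For $p<N$ we identify the constant by proving that the segment has the largest $p$-capacity among all continua of given length, and we describe the almost optimal sets.
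\end{abstract}

\section{Introduction}

Throughout, $N\ge2$, $p\in(N-1,+\infty)$, and $\Omega\subset\R^N$ is a nonempty bounded open set, with no regularity assumed. The load $f\ne0$ may change sign and lies in $L^{q_0}(\Omega)$, where
\[
q_0=(p^*)'\ \text{ if } p<N,\qquad 1<q_0<+\infty\ \text{ if } p=N,\qquad q_0=1\ \text{ if } p>N.
\]
Here $p^*=Np/(N-p)$ and primes denote conjugate exponents. The $p$-compliance of a closed set $\Sigma\subset\overline\Omega$ is
\[
C_{f,\Omega}(\Sigma)=\max\Bigl\{\int_\Omega fw\,dx-\frac1p\int_\Omega|\nabla w|^p\,dx:\ w\in W^{1,p}_0(\Omega\setminus\Sigma)\Bigr\}.
\]
We study the following problems, in which $n$ is a positive integer.

\begin{problem}\label{P1}
For $\lambda>0$, determine the infimum $P(n,\lambda)$ of $C_{f,\Omega}(\Sigma)+\lambda\Hh(\Sigma)$ over the closed sets $\Sigma\subset\overline\Omega$ with at most $n$ connected components.
\end{problem}

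\begin{problem}\label{P2}
For $L>0$, determine the infimum $J(n,L)$ of $C_{f,\Omega}$ over the class $\A_{n,L}$ of closed sets $\Sigma\subset\overline\Omega$ with at most $n$ connected components and $\Hh(\Sigma)\le L$.
\end{problem}

The case $n=1$ is the usual optimal $p$-compliance problem. Its minimizers are studied in \cite{CLLS,BL}, and its behavior as $L\to+\infty$ in \cite{BS,Nayam}. Bulanyi \cite[Theorems 1.3 and 1.4]{Bulanyi} proved that, with no bound on the number of components, both infima are zero and are not attained. His construction is a periodic array of short segments. For $f\in L^{p'}$ it comes with an upper bound on the compliance, with an unspecified constant. General loads are reached by approximation, without a rate, and no lower bound is given.

The closest asymptotic results that we know concern location problems. Buttazzo, Santambrogio and Varchon \cite{BSV} treat $p=2$ and $n$ balls whose radius is proportional to the spacing $n^{-1/N}$. They leave open the case of much smaller holes, which is the regime met here. Nayam \cite{Nayam} discusses sets of $n$ points for nonnegative $f\in L^{p'}$; points affect the compliance only if $p>N$. In Problems~\ref{P1} and~\ref{P2} the shapes and the sizes of the components are unknown as well as their positions.

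To state the results, let $\omega$ be the area of the unit sphere of $\R^N$. For $p<N$, let $\kappa>0$ be the variational $p$-capacity of a unit segment (Definition~\ref{def:cap}). For $p>N$, define $\gamma\in(0,1)$ and $\Theta$ by
\begin{equation}\label{eq:Theta}
\frac1\gamma=\frac1N+\frac1{p'},\qquad
\Theta=\liminf_{k\to+\infty}k^{1/N}d_k,\qquad
d_k=\inf_{\#X\le k}\bigl(p'\,C_{1,(0,1)^N}(X)\bigr)^{1/p'}.
\end{equation}
We shall see that $0<\Theta<+\infty$. Finally, put
\[
t(n,L)=\frac{L/n}{n^{-1/N}},\qquad M(n,L)=n^{p/N}\chi(t(n,L)),\qquad
\chi(t)=\begin{cases}\kappa\,t^{N-p}&\text{if }p<N,\\ \omega\,(\log(1/t))^{1-N}&\text{if }p=N,\\ 1&\text{if }p>N,\end{cases}
\]
where $0<t<1$. Thus $M(n,L)=\kappa\,n^{p-N+1}L^{N-p}$ if $p<N$. We write $\|f\|_q=(\int|f|^q\,dx)^{1/q}$, and $a_n\sim b_n$ if $a_n/b_n\to1$.

\begin{theorem}\label{thm:pen}
Let $\lambda>0$. As $n\to+\infty$,
\[
P(n,\lambda)\sim\begin{cases}
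\dfrac{N-1}{N-p}\,\lambda\,\biggl[\Bigl(\dfrac{N-p}{p\lambda}\Bigr)^{p-1}\dfrac{\|f\|_1^p}{\kappa\,n^{p-N+1}}\biggr]^{\frac1{N-1}}&\text{if }p<N,\\[4mm]
\dfrac{N^2-N+1}{N^2}\,\biggl[\dfrac{\|f\|_1^N}{\omega n}\biggr]^{\frac1{N-1}}\log n&\text{if }p=N,\\[4mm]
\dfrac1{p'}\,(\Theta\|f\|_\gamma)^{p'}\,n^{-p'/N}&\text{if }p>N.
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:con}
Let $L_n>0$ satisfy $t_n:=t(n,L_n)\to0$ and $M_n:=M(n,L_n)\to+\infty$; this holds, for example, if $L_n$ is constant. Then
\[
\lim_{n\to+\infty}p'\,M_n^{\frac1{p-1}}J(n,L_n)=\begin{cases}\|f\|_1^{p'}&\text{if }p\le N,\\ (\Theta\|f\|_\gamma)^{p'}&\text{if }p>N.\end{cases}
\]
Suppose moreover that $p<N$, $\Sigma_n\in\A_{n,L_n}$ and $C_{f,\Omega}(\Sigma_n)\sim J(n,L_n)$. Let $\ell_1,\dots,\ell_n$ be the lengths of the components of $\Sigma_n$, completed by zeros if necessary. Then
\begin{equation}\label{eq:structure}
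\sum_{i=1}^n\Bigl|\ell_i-\frac{L_n}n\Bigr|=o(L_n)\qquad\text{and}\qquad
\frac1{L_n}\Hh|_{\Sigma_n}\overset{*}{\rightharpoonup}\frac{|f|\,dx}{\|f\|_1}.
\end{equation}
\end{theorem}

For example, if $N=p=2$, then for all fixed $L,\lambda>0$,
\[
J(n,L)\sim\frac{\|f\|_1^2}{8\pi}\,\frac{\log n}{n},\qquad P(n,\lambda)\sim\frac{3\|f\|_1^2}{8\pi}\,\frac{\log n}{n}.
\]
Our hypotheses on $\Omega$, $p$ and $f$ are those of \cite{Bulanyi}. The two nonexistence theorems of that paper follow, because $P$ and $J$ tend to zero while every set of finite length has positive compliance. For $p>N$ the leading term is that of the location problem for points. In that case our contribution is to show that a length $o(n^{1-1/N})$ does not change it, and to cover all $f\in L^1$; we do not compute $\Theta$.

For $p<N$ the shape of the components affects the leading term. The best shape is given by the following inequality.

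\begin{theorem}\label{thm:seg}
Let $N-1<p<N$. Every compact connected set $K\subset\R^N$ satisfies
\[
\cp(K)\le\kappa\,\Hh(K)^{N-p},
\]
and segments give equality.
\end{theorem}

The analogue for the logarithmic capacity in the plane is classical: it follows from Schiffer's subadditivity theorem \cite{Schiffer}. Hao \cite{Hao} recently solved a different extremal problem, showing that segments minimize the $p$-capacity among planar convex sets of given perimeter. We have not found Theorem~\ref{thm:seg} in the literature. Its main difficulty is that $K$ may branch, so that it need not be the image of a segment of the same length under a contraction.

\section{Preliminaries}

Cubes have edges parallel to the axes, and $w_Q$ is the mean of $w$ over $Q$. We write $\wedge$ and $\vee$ for minimum and maximum, $H[\xi]=H\xi\cdot\xi$ for a symmetric matrix $H$, and $\E(w)=\int_{\R^N}|\nabla w|^p\,dx$. Functions on $\Omega$ are extended by zero. For a bounded open set $O$, let
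\[
[g]_O=\sup\Bigl\{\int gw\,dx:\ w\in C_0^\infty(O),\ \|\nabla w\|_p\le1\Bigr\}.
\]
This is a seminorm in $g$, and it is nondecreasing in $O$. By homogeneity and H\"older's inequality,
\begin{equation}\label{eq:dual}
C_{f,\Omega}(\Sigma)=\frac1{p'}[f]_{\Omega\setminus\Sigma}^{p'},\qquad
[g]_{O_1\cup O_2}^{p'}=[g]_{O_1}^{p'}+[g]_{O_2}^{p'}\ \text{ if }O_1\cap O_2=\emptyset,\qquad
[1]_{\delta O}=\delta^{1+N/p'}[1]_O .
\end{equation}

\begin{defn}\label{def:cap}
Let $p<N$, and let $\mathcal D$ be the set of nonnegative $w\in L^{p^*}(\R^N)$ with $\nabla w\in L^p$. The variational $p$-capacity of a compact set $K$ is
\[
\cp(K)=\inf\{\E(w):\ w\in\mathcal D,\ w\ge1\text{ a.e. in a neighborhood of }K\}.
\]
\end{defn}

The infimum is the same over $w\in C_0^\infty(\R^N;[0,1])$ equal to $1$ near $K$, or over $w\in C^1_0(\R^N)$ with $w\ge1$ on $K$. The capacity is homogeneous of degree $N-p$, and it is positive on segments because $p>N-1$; see \cite[Chapter 2]{HKM}.

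\begin{prop}\label{prop:u}
Let $p<N$ and $S=[-e_1,e_1]$.
\begin{enumerate}[label=(\roman*)]
\item There is a unique continuous $u\in\mathcal D$ with $u=1$ on $S$, $\Delta_pu=0$ off $S$, and $u\to0$ at infinity. It is $p$-superharmonic in $\R^N$, has the symmetries of $S$, and satisfies $0<u<1$ off $S$. Moreover $\E(u)=\cp(S)$, and $|\nabla u(y)|\le C|y|^{-(N-1)/(p-1)}$ for large $|y|$.
\item The sets $\{u\ge a\}$ are convex. Off $S$, the function $u$ is smooth, $\nabla u\ne0$, and the level surfaces have positive principal curvatures.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), see \cite[Section 4]{AGHLV} and \cite{HKM}. The decay follows by comparison with the fundamental solution and the interior gradient estimate. The properties in (ii) are Lewis's theorem \cite{Lewis} for capacitary functions of convex rings. Convexity passes to $u$ by approximation (see also \cite[Section 4]{AGHLV}), and the rest follows by applying that theorem between two level surfaces of $u$.
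\end{proof}

\begin{prop}\label{prop:net}
Let $K$ be compact and connected, with $\Hh(K)<+\infty$. Then $K$ is arcwise connected. For every $r>0$, it is covered by at most $\max\{1,2\Hh(K)/r\}$ closed balls of radius $r$ centered on $K$.
\end{prop}

\begin{proof}
For the first assertion, see \cite[Lemma 3.12]{Falconer}. For the second, take as centers a maximal subset of $K$ with mutual distances greater than $r$. If there are at least two centers, each of the disjoint balls of radius $r/2$ around them contains a part of $K$ of length at least $r/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:seg}}

In this section $p<N$, the function $u$ is that of Proposition~\ref{prop:u}, and the axis is the line $\R e_1$. We shall write $u$ as a supremum of radial functions centered on $S$, and then move the centers onto a tree without increasing the energy. The first part requires two lemmas.

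\begin{lemma}\label{lem:grad}
For each $y\notin S$ there are $b>0$ and $s\in[-1,1]$ with $\nabla u(y)=b(se_1-y)$. Moreover, there is $c>0$ such that $u\le1-cr$ wherever $r:=\dist(\cdot,\R e_1)\le1$.
\end{lemma}

\begin{proof}
Let $e$ be a unit vector with $e\cdot(x-y)\le0$ for all $x\in S$. In the half-space $\{x:e\cdot(x-y)>0\}$, the function $u$ is $p$-harmonic, and so it lies below its reflection in the boundary hyperplane. Hence $e\cdot\nabla u(y)\le0$. By separation, the nonzero vector $\nabla u(y)$ belongs to the closed convex cone generated by $S-y$. This is the first assertion.

The function $r^{(p-N+1)/(p-1)}$ is $p$-harmonic off the axis. Comparison in $\{0<r<1\}$ gives $u\le1-c\,r^{(p-N+1)/(p-1)}\le1-cr$.
\end{proof}

If $y$ is off the axis, the number $s$ above is unique, and we denote it by $s(y)$.

\begin{lemma}\label{lem:touch}
Let $y_0$ be off the axis and $s=s(y_0)$. There is a function $\phi$, depending only on $|y-se_1|$ and smooth away from $se_1$, such that $\phi\le u$ in $\R^N$ and $\phi(y_0)=u(y_0)$.
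\end{lemma}

\begin{proof}
We show that $u$ becomes convex in suitable variables. The method is the concavity maximum principle of Korevaar \cite{Korevaar}; see also \cite{ALL}. In the plane we describe the level sets by their tangent lines, as is done with support functions in \cite{CS}.

\smallskip\noindent\textit{Step 1: the variables.} If $N\ge3$, put
\[
v=u,\qquad Z(y)=(y\cdot e_1,|y|^2/2),\qquad D=\{(c,\tau):\tau\ge c^2/2\}.
\]
If $N=2$, let $\nu=(\cos\theta,\sin\theta)$ and $\nu^\perp=(-\sin\theta,\cos\theta)$, and for $\tau\ge|\cos\theta|$ put
\[
v(\theta,\tau)=\max\{u(y):y\cdot\nu\ge\tau\},\qquad Z(\theta,\tau)=(\cos\theta,\tau),\qquad D=\{(c,\tau):|c|\le1\wedge\tau\}.
\]
In the latter case $v<1$ exactly when $\tau>|\cos\theta|$. By Proposition~\ref{prop:u}(ii), the maximum is then attained at a single point $y=\tau\nu+\eta\nu^\perp$. There $\nabla u=-g\nu$ with $g>0$, and $u_{\perp\perp}:=D^2u[\nu^\perp]<0$. By the implicit function theorem $v$ is smooth, with $v_\tau=-g$ and $v_\theta=g\eta$.

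To find $D^2v$, set $a=d\tau-\eta\,d\theta$ and $b=d\eta+\tau\,d\theta$. The Hessian of $(\theta,\tau,\eta)\mapsto u(\tau\nu+\eta\nu^\perp)$ at the maximum point is
\[
u_{\nu\nu}a^2+2u_{\nu\perp}ab+u_{\perp\perp}b^2-g\tau\,d\theta^2+2gb\,d\theta .
\]
Maximizing over $b$ gives $D^2v+g\tau\,d\theta^2=u_{\nu\nu}a^2+(u_{\nu\perp}a+g\,d\theta)^2/|u_{\perp\perp}|$. In particular,
\begin{equation}\label{eq:det}
\det(D^2v+g\tau\,d\theta^2)=g^2\,u_{\nu\nu}/|u_{\perp\perp}| .
\end{equation}
This computation does not use the equation. The equation reads $(p-1)u_{\nu\nu}+u_{\perp\perp}=0$. It shows that the determinant equals $g^2/(p-1)$ and that $v_{\tau\tau}>0$.

In every dimension, symmetry gives $v=U\circ Z$ for a continuous function $U:D\to(0,1]$. This function tends to zero at infinity and is nonincreasing in its second variable. In the interior of $D$ it is smooth, with $\partial_2U<0$; for $N\ge3$ this sign comes from Lemma~\ref{lem:grad}. We claim that $U$ is convex.

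\smallskip\noindent\textit{Step 2: a maximum point.} Suppose that it is not. Let $F(a)=a+\eps a(1-a)$. For small $\eps\in(0,1)$, the function
\[
\Phi=U(z_0)-\lambda_1F(U(z_1))-\lambda_2F(U(z_2)),\qquad z_0=\lambda_1z_1+\lambda_2z_2,
\]
has a positive supremum over $z_1,z_2\in D$ and $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=1$. Along a maximizing sequence $z_0$ stays bounded. If $z_1\to\infty$, then $\lambda_1\to0$ and, along a subsequence, $z_2\to z$ and $\lambda_1z_1\to(0,\tau)$ with $\tau\ge0$. This would give $\limsup\Phi\le U(z+(0,\tau))-U(z)\le0$. The same applies to $z_2$, so the supremum is attained.

At a maximum point, $z_1\ne z_2$ and $\lambda_1\lambda_2>0$, since $F(a)\ge a$. Also $z_0$ is interior to $D$. For $N\ge3$ this holds because $D$ is strictly convex. For $N=2$ it holds because $U$ is convex on each edge of $D$: it equals $1$ on the slanted edges, and $v_{\tau\tau}>0$ on the vertical ones.

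Let $\ell$ be the affine function tangent to $U$ at $z_0$, and write $\nabla\ell=g(\sigma,-1)$ with $g>0$. Let $I$ be the set of $i\in\{1,2\}$ with $U(z_i)<1$. It is nonempty, since $\Phi>0$. For $i\in I\cup\{0\}$, choose $x_i$ with $Z(x_i)=z_i$. Then $v$ is smooth in a full neighborhood of $x_i$. Write
\[
\Phi=(U-\ell)(z_0)-\sum_{i=1}^2\lambda_i\,(F(U)-\ell)(z_i),
\]
and vary $\lambda_1$ and the points $x_i$, $i\in I$. The first order conditions say that $F(U)-\ell$ has the same value at $z_1$ and $z_2$, and that
\begin{equation}\label{eq:first}
\nabla(F(v))(x_i)=\nabla(\ell\circ Z)(x_i)\qquad(i\in I).
\end{equation}
Put $H=D^2U(z_0)$ and
\[
H_0=D^2(v-\ell\circ Z)(x_0)=DZ(x_0)^TH\,DZ(x_0),\qquad H_i=D^2(F(v)-\ell\circ Z)(x_i)\quad(i\in I).
\]
The second order condition is then
\begin{equation}\label{eq:second}
H[\xi]\le\sum_{i\in I}\lambda_iH_i[\eta_i]\qquad\text{whenever}\qquad\xi-\sum_{i\in I}\lambda_iDZ(x_i)\eta_i\in\R(z_1-z_2).
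\end{equation}

\noindent\textit{Step 3: a contradiction for $N\ge3$.} Here $p>2$. First, $I=\{1,2\}$. Indeed, if $U(z_i)=1$, then replacing $z_i$ by $z_i+(0,\delta)$ lowers $U(z_i)$ by at least $c\sqrt{2\delta}$, by Lemma~\ref{lem:grad}, and changes $U(z_0)$ by $O(\delta)$. This would increase $\Phi$.

Let $X(y)=\nabla(\ell\circ Z)(y)=g(\sigma e_1-y)$. At $x_0,x_1,x_2$ this is a positive multiple of $\nabla u$, by \eqref{eq:first}. Let $A_i$ be the matrix $\mathrm{Id}+(p-2)X\otimes X/|X|^2$ at $x_i$, and let $\Gamma=g(N+p-2)>0$. Since $u$ is $p$-harmonic, $F''<0$ and $D^2(\ell\circ Z)=-g\,\mathrm{Id}$, we have
\begin{equation}\label{eq:trace}
\tr(A_0H_0)=\Gamma,\qquad\tr(A_iH_i)<\Gamma\quad(i=1,2).
\end{equation}
Choose $\zeta=(\zeta_1,\zeta_2)\ne0$ orthogonal to $z_1-z_2$. Set $Y(y)=DZ(y)^T\zeta=\zeta_1e_1+\zeta_2y$ and
\[
b_i=A_iY(x_i),\qquad a_i=b_i\cdot Y(x_i)=\Bigl(|Y|^2+(p-2)\frac{(X\cdot Y)^2}{|X|^2}\Bigr)(x_i).
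\]
The quantity $|Y|^2=\zeta_1^2+2\zeta_2\,\zeta\cdot Z$ is the same at the three points. It is positive because $x_0$ is off the axis. Both $X\cdot Y$ and $|X|^2$ are affine functions of $Z$, and $(a,b)\mapsto a^2/b$ is convex for $b>0$. Therefore
\[
0<a_0\le\bar a:=\lambda_1a_1+\lambda_2a_2 .
\]
By \eqref{eq:second}, the form $H_i$ is nonnegative on $Y(x_i)^\perp$ for $i=1,2$ (take $\xi=0$), and $H_0$ is nonpositive on $Y(x_0)^\perp$ (take $\eta_1=\eta_2=0$). The matrix $A_i-b_i\otimes b_i/a_i$ is positive semidefinite and annihilates $Y(x_i)$. Hence \eqref{eq:trace} gives $H_0[b_0]\ge\Gamma a_0$ and $H_i[b_i]<\Gamma a_i$ for $i=1,2$.

Now take $\xi=DZ(x_0)b_0$ and $\eta_i=(a_0/\bar a)b_i$. These are admissible in \eqref{eq:second}, as one sees by taking the scalar product with $\zeta$. We obtain the contradiction
\[
\Gamma a_0\le H_0[b_0]\le(a_0/\bar a)^2\sum_{i=1}^2\lambda_iH_i[b_i]<\Gamma a_0^2/\bar a\le\Gamma a_0 .
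\]

\noindent\textit{Step 4: a contradiction for $N=2$.} Put $\rho_i=(-\sigma,1)\cdot z_i$, so that $\rho_0=\lambda_1\rho_1+\lambda_2\rho_2$. If $i\in\{1,2\}\setminus I$, then $U((1-\delta)z_i)=1$ for $0<\delta<1$, and maximality gives $\rho_i\le0$.

For $i\in I\cup\{0\}$, let $h_i=H_i[e_2]$, where $e_2$ is the direction of $\tau$. We have $D^2(\ell\circ Z)=-g\sigma\cos\theta\,d\theta^2$. Apply \eqref{eq:det} to $u$ at $x_0$, and to $F(u)$ at $x_i$ for $i\in I$. By \eqref{eq:first} the number $g$ is the same at all these points. Since $F''<0$, we get
\begin{equation}\label{eq:det2}
\det H_0+g\rho_0h_0=\frac{g^2}{p-1},\qquad\det H_i+g\rho_ih_i<\frac{g^2}{p-1}\quad(i\in I).
\end{equation}
We know that $H[e_2]=h_0>0$, while $H[z_1-z_2]\le0$ by \eqref{eq:second}. Hence $\det H_0\le0$, and $e_2$ is not parallel to $z_1-z_2$. So, whatever the $\eta_i$, we may take $\xi\in\R e_2$ in \eqref{eq:second}. This shows that $H_i\ge0$ for $i\in I$.

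Next use \eqref{eq:second} with $\eta_i\in\R e_2$ and $\xi=\sum_{i\in I}\lambda_i\eta_i$. A single nonzero $\eta_i$ gives $h_i>0$, and the choice $\eta_i=e_2/h_i$ gives $\sum_{i\in I}\lambda_i/h_i\le1/h_0$. With \eqref{eq:det2}, this yields
\[
\rho_0\le\sum_{i\in I}\lambda_i\rho_i<\frac g{p-1}\sum_{i\in I}\frac{\lambda_i}{h_i}\le\frac{g}{(p-1)h_0}\le\rho_0,
\]
which is again a contradiction. Thus $U$ is convex.

\smallskip\noindent\textit{Step 5: the function $\phi$.} If $N\ge3$, let $\phi$ be the composition of $Z$ with the affine function tangent to $U$ at $Z(y_0)$. It has the form $a-b|y-\sigma e_1|^2$ with $b>0$ and touches $u$ from below at $y_0$. Comparing gradients gives $\sigma=s$.

Let $N=2$. To each $y\notin S$ associate $\nu=-\nabla u(y)/|\nabla u(y)|$ and $\tau=y\cdot\nu$. Convexity of the level sets gives $u(y)=v(\theta,\tau)$. For $y_0$ we have $y_0=se_1+\rho\nu$ with $\rho>0$ and $\sin\theta\ne0$. There $v_\tau=-g$ and $v_\theta=-gs\sin\theta$, where $g=|\nabla u(y_0)|$, so that $\nabla U=g(s,-1)$. Since $U$ is convex, every $y\notin S$, with its own $\nu$, satisfies
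\[
u(y)\ge u(y_0)+g\rho-g\,(y-se_1)\cdot\nu\ge u(y_0)+g\rho-g|y-se_1|=:\phi(y).
\]
The inequality extends to $S$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seg}]
\textit{Step 1: radial supersolutions.} We shall use the identity
\begin{equation}\label{eq:lattice}
\E(\varphi\vee w)+\E(\varphi\wedge w)=\E(\varphi)+\E(w).
\end{equation}
Let $\mathcal S$ be the set of $w\in\mathcal D$ such that $\E(\varphi\wedge w)\le\E(\varphi)$ for all $\varphi\in\mathcal D$. This set is stable under isometries, positive multiples, truncation from above and finite minima. By lower semicontinuity of $\E$, it is also stable under countable infima. It contains $u$, by \eqref{eq:lattice} and because $\E(\varphi\vee u)\ge\cp(S)=\E(u)$.

Fix $t\in(0,1)$ and let $\bar u=1\wedge(u/t)$, which is a Lipschitz function. For $|s|\le1$ define
\[
w_s(y)=\min\{\bar u(se_1+y'):|y'|=|y|\}.
\]
This function is radial and has at most the Lipschitz constant of $\bar u$. It is an infimum over a countable dense set of rotations, so $w_s\in\mathcal S$.

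For $0<a\le1$, the set $\{w_s\ge a\}$ is the closed ball whose radius $r_a(s)$ is the distance from $se_1$ to the complement of the convex set $\{\bar u\ge a\}$. The function $r_a$ is positive, even and concave on $[-1,1]$. In particular, $\{s:|y-se_1|\le r_a(s)\}$ is an interval for every $y$. We deduce that
\begin{enumerate}[label=(\alph*)]
\item $w_s=w_{-s}$, and $w_s$ is nonincreasing in $|s|$;
\item $s\mapsto w_s(y-se_1)$ is quasiconcave for every $y$;
\item every $w_s$ equals $1$ on the ball of radius $\delta:=r_1(1)>0$ about the origin.
\end{enumerate}

\noindent\textit{Step 2: the straight configuration.} We claim that
\begin{equation}\label{eq:Vm}
V_m:=\max_{j\in\mathbb Z,\,|j|\le m}w_{j/m}\bigl(\cdot-\tfrac jme_1\bigr)\qquad\text{satisfies}\qquad\lim_{m\to+\infty}\E(V_m)=\E(\bar u).
\end{equation}
Almost every $y$ is off the axis, satisfies $u(y)\ne t$, and is a point of differentiability of all the $V_m$ and of all the functions in these maxima. Fix such a $y$ and let $s=s(y)$. By Lemma~\ref{lem:touch}, $y$ minimizes $u$ on the sphere through $y$ centered at $se_1$. As $V_m\le\bar u$, it follows that $V_m(y)\to\bar u(y)$. If $u(y)>t$, it also follows that $V_m(y)=1$ and $\nabla V_m(y)=0$ for large $m$.

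Suppose that $u(y)<t$. Choose $s_m=j/m$ attaining the maximum at $y$, and $y_m$ minimizing $\bar u$ on the sphere through $y$ centered at $s_me_1$. At $y$, the function $w_{s_m}(\cdot-s_me_1)$ is touched from above both by $V_m$ and by the composition of $\bar u$ with a rotation about $s_me_1$ taking $y$ to $y_m$. Hence
\[
|\nabla V_m(y)|=|\nabla\bar u(y_m)|.
\]
Let $(s',y')$ be a limit point of $(s_m,y_m)$. Both $y$ and $y'$ minimize $u$ on a sphere centered at $s'e_1$. So $\nabla u(y)$ is parallel to $y-s'e_1$, which forces $s'=s$. The function $\phi$ given by Lemma~\ref{lem:touch} at $y$ therefore touches $u$ at $y'$ as well, and $|\nabla u(y')|=|\nabla u(y)|$.

Thus $|\nabla V_m|\to|\nabla\bar u|$ a.e. The $V_m$ are uniformly Lipschitz and $|y_m|\ge|y|-2$, so $|\nabla V_m(y)|\le C(1+|y|)^{-(N-1)/(p-1)}$. This bound is in $L^p$ because $p<N$, and \eqref{eq:Vm} follows by dominated convergence.

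\smallskip\noindent\textit{Step 3: trees.} Consider an abstract tree with $2m$ edges. Suppose that each vertex $a$ is given a point $x_a\in\R^N$, with $|x_a-x_b|=1/m$ for adjacent $a,b$; the points need not be distinct. Give the label $m$ to two leaves and remove them. Give the label $m-1$ to two leaves of the remaining tree, and continue in this way. The last vertex gets the label $0$. Each vertex $a$ with label $j(a)\ge1$ then has a neighbor with a smaller label. We claim that
\begin{equation}\label{eq:tree}
W:=\max_aw_{j(a)/m}(\cdot-x_a)\qquad\text{satisfies}\qquad\E(W)\le\E(V_m).
\end{equation}

Build $W$ by adding the vertices one at a time, in order of increasing label. Suppose that we add $a$, with label $j\ge1$, to the current maximum $W'$. Let $b$ be a neighbor of $a$ with a smaller label, and put $w=w_{j/m}(\cdot-x_a)$ and $\tilde w=w_{(j-1)/m}(\cdot-x_b)$. By (a), $W'\ge\tilde w$. Since $\tilde w\wedge w\in\mathcal S$, this gives $\E(\tilde w\wedge w)\le\E(W'\wedge w)$. By \eqref{eq:lattice},
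\[
\E(W'\vee w)-\E(W')=\E(w)-\E(W'\wedge w)\le\E(w)-\E(\tilde w\wedge w)=:\Delta_j .
\]
Since the functions $w_s$ are radial, $\Delta_j$ does not depend on the tree or on the points $x_a$. Hence
\[
\E(W)\le\E(w_0)+2\sum_{j=1}^m\Delta_j.
\]
For the path with vertices $je_1/m$, $|j|\le m$, we have $W=V_m$, and (b) gives $W'\wedge w=\tilde w\wedge w$ at every stage. So the right-hand side equals $\E(V_m)$, which proves \eqref{eq:tree}.

\smallskip\noindent\textit{Step 4: continua.} Let $\Hh(K)<2$. Choose a finite set $X\subset K$ whose open $\delta$-neighborhood contains $K$. Starting from one point of $X$, join each further point to the set already constructed by an arc in $K$, stopped when it first meets that set. Cut the arcs at the junctions and at the points of $X$. We obtain a finite tree whose vertices include $X$ and whose edges, $k$ in number, have total length at most $\Hh(K)$.

An edge whose endpoints are at distance $d>0$ can be replaced by a broken line with the same endpoints and $\lceil md\rceil+1$ sides of length $1/m$. This uses at most $m\Hh(K)+2k\le2m$ sides if $m$ is large. Attach further sides until there are exactly $2m$. By (c), the function $W$ of Step 3 equals $1$ near $K$. So \eqref{eq:tree} and \eqref{eq:Vm} give
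\[
\cp(K)\le\E(\bar u)\le t^{-p}\cp(S)=t^{-p}\kappa\,2^{N-p}.
\]
Letting $t\to1$ and rescaling proves the theorem.
\end{proof}

\section{Proofs of Theorem~\ref{thm:pen} and Theorem~\ref{thm:con}}

We begin with three lemmas. The first expresses the principle, familiar from the work of Cioranescu and Murat \cite{CM}, that a small hole acts through its capacity. Its second part replaces \cite[Lemma 3.1]{Bulanyi} by an estimate with the exact constant. By a \emph{chord} of a closed cube we mean a segment parallel to $e_1$ that joins two opposite faces. We put $\beta=1-N/p+N/q_0'\ge0$.

\begin{lemma}\label{lem:cube}
Let $Q$ and $Q'$ be concentric closed cubes of sides $\delta$ and $\tau\delta$, where $0<\tau\le1/2$, and let $w\in C^1(Q)$.
\begin{enumerate}[label=(\roman*)]
\item If $p\le N$, assume that $w$ vanishes identically on some chord of $Q'$, or that it has a zero on every chord of $Q'$. If $p>N$, assume that $w$ has a zero in $Q$. Then
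\[
\|w\|_{L^{q_0'}(Q)}\le C(N,p,q_0)\,\delta^\beta\chi(\tau)^{-1/p}\|\nabla w\|_{L^p(Q)} .
\]
\item If $p\le N$ and $w$ vanishes on the central chord of $Q'$, then
\[
|w_Q|\le(1+o(1))\bigl(\delta^{N-p}\chi(\tau)\bigr)^{-1/p}\|\nabla w\|_{L^p(Q)},
\]
where $o(1)\to0$ as $\tau\to0$, uniformly in $w$ and $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $Q$ is the unit cube centered at $0$ and that $\|\nabla w\|_{L^p(Q)}=1$. For $p>N$, (i) is Morrey's inequality. Let $p\le N$. Under either hypothesis in (i),
\begin{equation}\label{eq:small}
\|w\|_{L^p(Q')}\le C\tau .
\end{equation}
In the first case this follows from Morrey's inequality on the slices orthogonal to $e_1$, since $p>N-1$. In the second it follows by integrating along the chords.

Averaging the inequality $|w(x)-w_Q|\le C\int_Q|\nabla w(y)||x-y|^{1-N}dy$ over $x\in Q'$ gives
\[
|w_{Q'}-w_Q|\le C\bigl\|(\tau+|y|)^{1-N}\bigr\|_{L^{p'}(Q)}\le C\chi(\tau)^{-1/p}.
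\]
By \eqref{eq:small}, $|w_{Q'}|\le C\tau^{1-N/p}\le C\chi(\tau)^{-1/p}$. The Sobolev--Poincar\'e inequality for $w-w_Q$ now yields (i).

To prove (ii) for $p<N$, take smooth logarithmic cut-off functions $0\le\eta\le1$, supported in the interior of $Q$ and equal to $1$ on $Q'$, with $\|\nabla\eta\|_N\to0$ as $\tau\to0$. The function $\eta(w_Q-w)$ equals $w_Q$ on a segment of capacity $\chi(\tau)$. Hence
\[
|w_Q|\,\chi(\tau)^{1/p}\le1+\|\nabla\eta\|_N\|w-w_Q\|_{L^{p^*}(Q)}=1+o(1).
\]
For $p=N$, let $\bar w(r)$ be the mean of $w$ over $\{|y|=r\}$. Integration along radii and H\"older's inequality give $|\bar w(1/2)-\bar w(\tau/2)|\le\chi(\tau)^{-1/N}$. The trace inequality gives $|\bar w(1/2)-w_Q|\le C$ and, after rescaling and using \eqref{eq:small}, $|\bar w(\tau/2)|\le C$. Since $\chi(\tau)\to0$, (ii) follows.
\end{proof}

The next lemma lets us treat every $f\in L^{q_0}$. Choosing cubes adapted to the datum is an idea of Birman and Solomyak \cite{BirSol} and Rozenblum \cite{Roz}.

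\begin{lemma}\label{lem:uniform}
There is $C=C(N,p,q_0,\Omega)$ with the following property. If $h\in L^{q_0}(\Omega)$, $n\ge C$ and $t(n,L)\le1/2$, then some $Y\in\A_{n,L}$ satisfies
\[
[h]_{\Omega\setminus Y}\le C\|h\|_{q_0}M(n,L)^{-1/p}.
\]
If $p>N$, then $Y$ can be taken finite.
\end{lemma}

\begin{proof}
Assume that $\|h\|_{q_0}=1$, and let $\mu=(1+|h|^{q_0})\,dx$. Let $\Omega'$ be the union of the unit cubes centered in $\Omega$. Put $A=b_N(1+|\Omega'|)=b_N\,\mu(\Omega')$, where $b_N\ge1$ is the overlap constant in the Besicovitch covering theorem for cubes. If $n\ge A$, each point of $\Omega$ is the center of a closed cube of $\mu$-measure $A/n$, whose side is at most $(A/n)^{1/N}\le1$. Select from these a cover $(Q_i)$ of $\Omega$ with overlap at most $b_N$. Summing the measures shows that it has at most $n$ members.

If $p>N$, let $Y$ consist of their centers. If $p\le N$, let $\tau=A^{-1/N}t(n,L)$, so that the chords of $Q_i'$ have length at most $L/n$. For each $i$, put into $Y$ one chord of $Q_i'$ contained in $\overline\Omega$, if there is one. If there is none, every function in $C_0^\infty(\Omega)$ has a zero on each chord of $Q_i'$.

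In all cases $Y\in\A_{n,L}$, and Lemma~\ref{lem:cube}(i) applies in every $Q_i$ to every $w\in C_0^\infty(\Omega\setminus Y)$. Therefore
\[
\int|hw|\,dx\le Cn^{-\frac1{q_0}-\frac\beta N}\chi(t(n,L))^{-\frac1p}\sum_i\|\nabla w\|_{L^p(Q_i)}
\le Cn^{\frac1{p'}-\frac1{q_0}-\frac\beta N}\chi(t(n,L))^{-\frac1p}\|\nabla w\|_p .
\]
The last exponent of $n$ equals $-1/N$, as required.
\end{proof}

\begin{lemma}\label{lem:hardy}
Let $p>N$, $0<r<R$ and $g\in L^{p'}(\Omega)$. Let $X$ be a nonempty finite set, and let $G$ be a closed set on which $\dist(\cdot,X)\le r$. Then, with $C=p/(p-N)$,
\[
[g]_{\Omega\setminus X}\le\Bigl(1+\frac C{\log(R/r)}\Bigr)[g]_{\Omega\setminus G}+CR\|g\|_{p'} .
\]
\end{lemma}

\begin{proof}
Let $d=\dist(\cdot,X)$, and let $w\in C_0^\infty(\Omega\setminus X)$ with $\|\nabla w\|_p\le1$. The one-dimensional Hardy inequality, applied along the rays in each Voronoi cell of $X$, gives $\|w/d\|_p\le C$. Let $\eta=1\wedge\bigl(\log^+(d/r)/\log(R/r)\bigr)$. Then $\eta w\in W_0^{1,p}(\Omega\setminus G)$ and $\|\nabla(\eta w)\|_p\le1+C/\log(R/r)$, while $\|(1-\eta)w\|_p\le CR$. Splitting $w=\eta w+(1-\eta)w$ gives the claim.
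\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:con}]
By \eqref{eq:dual}, we must show that
\[
I_n:=M_n^{1/p}\inf_{\Sigma\in\A_{n,L_n}}[f]_{\Omega\setminus\Sigma}
\]
tends to $\|f\|_1$ if $p\le N$, and to $\Theta\|f\|_\gamma$ if $p>N$. We use the scales
\[
\Lambda_n=\log(1/t_n),\qquad r_n=\Lambda_nL_n/n,\qquad R_n=n^{-1/N}/\Lambda_n .
\]
They satisfy $nR_n^N\to0$ and $\log(R_n/r_n)\sim\Lambda_n\to+\infty$. By Proposition~\ref{prop:net},
\begin{equation}\label{eq:cover}
\text{every $\Sigma\in\A_{n,L_n}$ is covered by at most $(1+2/\Lambda_n)n$ closed balls of radius $r_n$.}
\end{equation}

By a \emph{step function} we mean a finite sum $g=\sum_jg_j\mathbf 1_{Q_j}$, where $g_j\ne0$ and the $Q_j$ are disjoint open cubes of a common side $\delta$, with closures in $\Omega$. Such functions are dense in $L^{q_0}(\Omega)$. Given $g$ and $\eps\in(0,1)$, Lemma~\ref{lem:uniform} provides, for large $n$, sets
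\begin{equation}\label{eq:reserve}
Y_n\in\A_{\lfloor\eps n\rfloor,\eps L_n}\qquad\text{with}\qquad M_n^{1/p}[f-g]_{\Omega\setminus Y_n}\le C_\eps\|f-g\|_{q_0}.
\end{equation}
Here $C_\eps$ is independent of $g$ and $n$, and $Y_n$ is finite if $p>N$.

\smallskip\noindent\textit{Step 1: the upper bound for $p\le N$.} Let $n'=(1-\eps)n$. Divide $Q_j$ into $m_j^N$ equal cubic cells, where $m_j=\lfloor(n'|g_j|\delta^N/\|g\|_1)^{1/N}\rfloor$. There are at most $n'$ cells, and the integral of $|g|$ over each is $(1+o(1))\|g\|_1/n'$. Let $G_n$ consist of one segment of length $L_n/n$, parallel to $e_1$, at the center of each cell.

The ratio of $L_n/n$ to the side of a cell $T$ is comparable to $t_n$. So for $w\in C_0^\infty(\Omega\setminus G_n)$, Lemma~\ref{lem:cube}(ii) gives $|w_T|\le(1+o(1))(n/M_n)^{1/p}\|\nabla w\|_{L^p(T)}$. Summing over the cells and using H\"older's inequality, we get
\[
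\int gw\,dx\le(1+o(1))\frac{\|g\|_1}{n'}\Bigl(\frac n{M_n}\Bigr)^{1/p}(n')^{1/p'}\|\nabla w\|_p .
\]
Since $G_n\cup Y_n\in\A_{n,L_n}$, this and \eqref{eq:reserve} yield
\[
\limsup I_n\le(1-\eps)^{-1/p}\|g\|_1+C_\eps\|f-g\|_{q_0}.
\]
Let $g\to f$ and then $\eps\to0$.

\smallskip\noindent\textit{Step 2: the lower bound for $p\le N$.} Let $\Sigma_n\in\A_{n,L_n}$ and let $O\subset\Omega$ be open. We construct Lipschitz functions $0\le v_n\le1$, equal to $1$ near $\Sigma_n\cap O$, and numbers $\sigma_n(O)\in[0,1]$ such that
\begin{equation}\label{eq:cutoff}
v_n\to0\ \text{ in measure},\qquad\E(v_n)\le(\sigma_n(O)+o(1))M_n .
\end{equation}

\noindent\textit{Case 1: $p=N$.} Around each center given by \eqref{eq:cover}, take the logarithmic cut-off function between the radii $2r_n$ and $R_n$. Its energy is $\omega(\log(R_n/2r_n))^{1-N}\sim M_n/n$. The maximum $v_n$ of these functions is supported in a set of measure $O(nR_n^N)$, and it satisfies \eqref{eq:cutoff} with $\sigma_n(O)=1$.

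\noindent\textit{Case 2: $p<N$.} Put $\alpha=N-p\in(0,1)$. Call a component of $\Sigma_n$ \emph{short} if its length $\ell_i$ is at most $r_n$, and set
\[
\sigma_n(O)=\frac1n\sum\Bigl(\frac{n\ell_i}{L_n}\Bigr)^\alpha,
\]
the sum being over the short components that meet $O$. By concavity, $\sigma_n(O)\le1$. For each of these components, Theorem~\ref{thm:seg} gives a cut-off function of energy at most $\kappa\ell_i^\alpha+M_n/n^2$. The components that are not short are covered by at most $2L_n/r_n$ balls of radius $r_n$. For each ball take a cut-off function of energy at most $Cr_n^\alpha$. Together these cost at most $CL_nr_n^{\alpha-1}\le C\Lambda_n^{\alpha-1}M_n=o(M_n)$.

Let $v_n$ be the maximum of all these functions. There are $O(n)$ of them, each of energy at most $Cr_n^\alpha$. Sobolev's inequality, applied to each, gives $\int v_n^{p^*}dx\le Cnr_n^N\to0$. This proves \eqref{eq:cutoff}.

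In both cases, take $\varphi\in C_0^\infty(O)$ with $|\varphi|\le1$ and test with $\varphi(1-v_n)$. The gradient of this function has norm at most $\|\nabla\varphi\|_p+\E(v_n)^{1/p}$. Since $M_n\to+\infty$,
\begin{equation}\label{eq:local}
\int f\varphi\,dx\le M_n^{1/p}[f]_{O\setminus\Sigma_n}\bigl(\sigma_n(O)^{1/p}+o(1)\bigr)+o(1).
\end{equation}
Taking $O=\Omega$ and the supremum over $\varphi$ gives $\liminf I_n\ge\|f\|_1$.

\smallskip\noindent\textit{Step 3: proof of \eqref{eq:structure}.} Suppose that $p<N$ and $M_n^{1/p}[f]_{\Omega\setminus\Sigma_n}\to\|f\|_1$. Then \eqref{eq:local} forces $\sigma_n(\Omega)\to1$. Put $a_i=n\ell_i/L_n$ and $\psi(a)=1+\alpha(a-1)-a^\alpha\ge0$. We have
\[
\frac1n\sum_{i=1}^n\psi(a_i)\le1-\sigma_n(\Omega)\to0.
\]
For every $\eps>0$ there is $c_\eps$ with $|a-1|\le\eps+c_\eps\psi(a)$ for all $a\ge0$. Hence $\frac1n\sum|a_i-1|\to0$, which is the first assertion.

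Pass to a subsequence along which $L_n^{-1}\Hh|_{\Sigma_n}$ converges to a measure $\mu$, necessarily of mass one. Short components have diameter at most $r_n\to0$, and $|a^\alpha-a|\le|a-1|$. Therefore $\limsup\sigma_n(O)\le\mu(\overline O)$.

Let $B\subset\R^N$ be an open set whose boundary is null for both $\mu$ and the Lebesgue measure. Put $O_1=\Omega\cap B$, $O_2=\Omega\setminus\overline B$, $\mu_1=\mu(B)$, $\mu_2=1-\mu_1$, and $c_k=\liminf M_n^{1/p}[f]_{O_k\setminus\Sigma_n}$. By \eqref{eq:local} and \eqref{eq:dual},
\[
\int_{O_k}|f|\,dx\le\mu_k^{1/p}c_k\quad(k=1,2),\qquad c_1^{p'}+c_2^{p'}\le\|f\|_1^{p'}.
\]
H\"older's inequality gives $\|f\|_1\le\mu_1^{1/p}c_1+\mu_2^{1/p}c_2\le\|f\|_1$, so equality holds throughout. Thus $c_k=\mu_k^{1/p'}\|f\|_1$ and $\int_B|f|\,dx=\mu(B)\|f\|_1$. This identifies $\mu$.

\smallskip\noindent\textit{Step 4: the lower bound for $p>N$.} This step and the next adapt the localization and tiling scheme of \cite{BSV}. Now $M_n^{1/p}=n^{1/N}$. Let $Q=(0,1)^N$, so that the numbers in \eqref{eq:Theta} are $d_k=\inf_{\#X\le k}[1]_{Q\setminus X}$. Lemma~\ref{lem:uniform} gives $\Theta<+\infty$. The test function $\dist(\cdot,X\cup(\R^N\setminus Q))$ exceeds $c(N)k^{-1/N}$ on half of $Q$, so $\Theta>0$.

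Let $g$ be a step function, $b_j=|g_j|^\gamma\delta^N$ and $\Sigma_n\in\A_{n,L_n}$. Let $X_n$ be the union of $Y_n$ and the centers given by \eqref{eq:cover} for $\Sigma_n$. Then $\#X_n\le(1+\eps+o(1))n$. Lemma~\ref{lem:hardy}, with $G=\Sigma_n\cup Y_n$ and the radii $r_n,R_n$, and \eqref{eq:reserve} give
\[
n^{1/N}[g]_{\Omega\setminus X_n}\le(1+o(1))\bigl(n^{1/N}[f]_{\Omega\setminus\Sigma_n}+C_\eps\|f-g\|_1\bigr)+o(1).
\]
Put $k_j=\#(X_n\cap Q_j)+\lceil\sqrt n\,\rceil$, which tends to infinity. By \eqref{eq:dual} and H\"older's inequality with $\gamma/p'+\gamma/N=1$,
\[
[g]_{\Omega\setminus X_n}\ge\Bigl(\sum_j\bigl(b_j^{1/\gamma}d_{k_j}\bigr)^{p'}\Bigr)^{\frac1{p'}}
\ge(\Theta-o(1))\Bigl(\sum_jb_j^{p'/\gamma}k_j^{-p'/N}\Bigr)^{\frac1{p'}}
\ge(\Theta-o(1))\|g\|_\gamma\Bigl(\sum_jk_j\Bigr)^{-\frac1N}.
\]
Hence $\liminf I_n\ge(1+\eps)^{-1/N}\Theta\|g\|_\gamma-C_\eps\|f-g\|_1$. Let $g\to f$ in $L^1$, so that $\|g\|_\gamma\to\|f\|_\gamma$, and then let $\eps\to0$.

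\smallskip\noindent\textit{Step 5: the upper bound for $p>N$.} Fix $g$, $\eps$ and $a\in(\frac1N,\frac1{N-1})$. For arbitrarily large $k$ there is a set of at most $k$ points whose complement $O$ in $Q$ satisfies $[1]_O\le(\Theta+\eps)k^{-1/N}$. Add to it $O(k^{a(N-1)})$ points of $\partial Q$, so that every point of $\partial Q$ is within $k^{-a}$ of one of them. For large $k$ the resulting set $X$ has at most $(1+\eps)k$ points.

Let $n'=\frac{1-\eps}{1+\eps}n$. Divide $Q_j$ into $m_j^N$ equal cubic cells, where $m_j=\lfloor(n'b_j/(k\sum_ib_i))^{1/N}\rfloor$, and place a scaled copy of $X$ in each cell. The union $X_n$ of these copies has at most $(1-\eps)n$ points. Let $G_n$ be the union of $X_n$ and the boundaries of the cells. By \eqref{eq:dual},
\[
[g]_{\Omega\setminus G_n}\le(\Theta+\eps)\Bigl(\sum_jb_j^{p'/\gamma}(km_j^N)^{-p'/N}\Bigr)^{1/p'}\sim(\Theta+\eps)\|g\|_\gamma\,(n')^{-1/N}.
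\]
For large $n$, the set $G_n$ lies within $r=c\,\rho\,n^{-1/N}$ of $X_n$, where $\rho=k^{1/N-a}$ and $c$ is independent of $k$ and $n$. Apply Lemma~\ref{lem:hardy} with $R=r/\sqrt\rho$. Together with \eqref{eq:reserve}, it gives
\[
\limsup n^{1/N}[f]_{\Omega\setminus(X_n\cup Y_n)}\le\Bigl(1+\frac{2C}{\log(1/\rho)}\Bigr)\Bigl(\frac{1+\eps}{1-\eps}\Bigr)^{\frac1N}(\Theta+\eps)\|g\|_\gamma+Cc\sqrt\rho\,\|g\|_{p'}+C_\eps\|f-g\|_1 .
\]
The set $X_n\cup Y_n$ has at most $n$ points. Let $k\to+\infty$, so that $\rho\to0$, then $g\to f$, and finally $\eps\to0$. We obtain $\limsup I_n\le\Theta\|f\|_\gamma$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
For every $L>0$,
\begin{equation}\label{eq:PJ}
\min\{J(n,L),\lambda L\}\le P(n,\lambda)\le J(n,L)+\lambda L .
\end{equation}

\noindent\textit{Case 1: $p<N$.} Let $k=(N-p)/(p-1)$ and
\[
L_n=\biggl[\Bigl(\frac{N-p}{p\lambda}\Bigr)^{p-1}\frac{\|f\|_1^p}{\kappa\,n^{p-N+1}}\biggr]^{\frac1{N-1}}.
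\]
For each fixed $a>0$ we have $t(n,aL_n)\to0$, and $M(n,aL_n)\to+\infty$ because $N-p<N-1$. Theorem~\ref{thm:con} gives $J(n,aL_n)\sim\lambda L_na^{-k}/k$. With $a=1$, \eqref{eq:PJ} yields
\[
\limsup\frac{P(n,\lambda)}{\lambda L_n}\le1+\frac1k=\frac{N-1}{N-p}.
\]
Conversely, choose competitors $\Sigma_n$ whose cost is $P(n,\lambda)+o(L_n)$. Every subsequence has a further subsequence along which $\Hh(\Sigma_n)/L_n\to a_0\in[0,+\infty)$. Along it, $\Sigma_n\in\A_{n,aL_n}$ eventually for each $a>a_0$, so that $\liminf P(n,\lambda)/(\lambda L_n)\ge a^{-k}/k+a_0$. Let $a\downarrow a_0$ and use $a^{-k}/k+a\ge1+1/k$ to get the matching lower bound.

\smallskip\noindent\textit{Case 2: $p=N$.} Both for $L_n=n^{-1/(N-1)}$ and for $L_n=n^{-1/(N-1)}\log^2n$, Theorem~\ref{thm:con} gives
\[
J(n,L_n)\sim\frac{N-1}N\biggl[\frac{\|f\|_1^N}{\omega n}\biggr]^{\frac1{N-1}}\Bigl(\frac{N-1}N+\frac1{N-1}\Bigr)\log n ,
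\]
which is the expression in the statement. Use the first choice in the upper bound of \eqref{eq:PJ} and the second in the lower bound.

\smallskip\noindent\textit{Case 3: $p>N$.} The lower bound follows from \eqref{eq:PJ} with $L=1$ and Theorem~\ref{thm:con}. The sets constructed in Step 5 above are finite and pay no length penalty, so they give the upper bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGHLV} M.~Akman, J.~Gong, J.~Hineman, J.~Lewis and A.~Vogel. The Brunn--Minkowski inequality and a Minkowski problem for nonlinear capacity. \emph{Mem. Amer. Math. Soc.}, 275, 2022.

\bibitem{ALL} O.~Alvarez, J.-M.~Lasry and P.-L.~Lions. Convex viscosity solutions and state constraints. \emph{J. Math. Pures Appl.}, 76:265--288, 1997.

\bibitem{BirSol} M.~Sh.~Birman and M.~Z.~Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73(115):331--355, 1967.

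\bibitem{Bulanyi} B.~Bulanyi. On the importance of the connectedness assumption in the statement of the optimal $p$-compliance problem. arXiv:2101.04678, 2021.

\bibitem{BL} B.~Bulanyi and A.~Lemenant. Regularity for the planar optimal $p$-compliance problem. \emph{ESAIM Control Optim. Calc. Var.}, 27, Paper No.~35, 2021.

\bibitem{BS} G.~Buttazzo and F.~Santambrogio. Asymptotical compliance optimization for connected networks. \emph{Netw. Heterog. Media}, 2(4):761--777, 2007.

\bibitem{BSV} G.~Buttazzo, F.~Santambrogio and N.~Varchon. Asymptotics of an optimal compliance-location problem. \emph{ESAIM Control Optim. Calc. Var.}, 12:752--769, 2006.

\bibitem{CLLS} A.~Chambolle, J.~Lamboley, A.~Lemenant and E.~Stepanov. Regularity for the optimal compliance problem with length penalization. \emph{SIAM J. Math. Anal.}, 49(2):1166--1224, 2017.

\bibitem{CM} D.~Cioranescu and F.~Murat. A strange term coming from nowhere. In \emph{Topics in the Mathematical Modelling of Composite Materials}, pages 45--93. Birkh\"auser, 1997.

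\bibitem{CS} A.~Colesanti and P.~Salani. The Brunn--Minkowski inequality for $p$-capacity of convex bodies. \emph{Math. Ann.}, 327:459--479, 2003.

\bibitem{Falconer} K.~J.~Falconer. \emph{The Geometry of Fractal Sets}. Cambridge University Press, 1985.

\bibitem{Hao} L.~Hao. The segment minimizes planar $p$-capacity at fixed perimeter. arXiv:2612.21247, 2026.

\bibitem{HKM} J.~Heinonen, T.~Kilpel\"ainen and O.~Martio. \emph{Nonlinear Potential Theory of Degenerate Elliptic Equations}. Oxford University Press, 1993.

\bibitem{Korevaar} N.~J.~Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. \emph{Indiana Univ. Math. J.}, 32:603--614, 1983.

\bibitem{Lewis} J.~L.~Lewis. Capacitary functions in convex rings. \emph{Arch. Rational Mech. Anal.}, 66:201--224, 1977.

\bibitem{Nayam} A.-H.~Nayam. Asymptotics of an optimal compliance-network problem. \emph{Netw. Heterog. Media}, 8(2):573--589, 2013.

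\bibitem{Roz} G.~V.~Rozenblum. Distribution of the discrete spectrum of singular differential operators. \emph{Dokl. Akad. Nauk SSSR}, 202:1012--1015, 1972.

\bibitem{Schiffer} M.~Schiffer. On the subadditivity of the transfinite diameter. \emph{Proc. Cambridge Philos. Soc.}, 37:373--383, 1941.

\end{thebibliography}
\end{document}
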